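# The Core of Social Distance Games: A Dichotomy for All Non-Increasing Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

In a social distance game, an agent values each member of her coalition by a score that depends on their distance inside the coalition. We determine, for every fixed non-increasing and polynomial-time computable scoring function, whether a core stable outcome always exists and how hard it is to decide whether one does. We do this both for utilities that are normalized by the coalition size and for utilities that are not.

In both models, the core is always non-empty if no score is positive or if there is only one finite score. In the non-normalized model, it is also always non-empty if no score is negative. For every other scoring function, we prove that the core can be empty and that deciding its non-emptiness is $\Sigma_2^p$-complete. This covers every closed and open scoring vector of Ganian et al., as well as the original game of Brânzei and Larson. As a by-product, core existence is $\Sigma_2^p$-complete for symmetric additively separable hedonic games in which all values are $+1$ or $-1$.

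## 1 Introduction

Social distance games describe agents in a network who want to share a coalition with those close to them. In the model of Brânzei and Larson [2011], a partner at distance $d$ is worth $1/d$, and the sum of these values is divided by the size of the coalition. Flammini et al. [2021] replaced $1/d$ by a general scoring vector. Ganian et al. [2023] dropped the normalization and considered non-increasing scores that may be negative or $-\infty$. They showed that welfare can then be maximized in polynomial time on networks of bounded treewidth.

Anyone who chooses a scoring vector for an application needs to know whether the resulting game has stable outcomes. The stability notion studied by Brânzei and Larson was the *core*, which requires that no group of agents can break away to the benefit of all its members. Their small-world theorem is a statement about core stable outcomes. Later work concentrated on welfare and on deviations by single agents [Balliu et al., 2019; Flammini et al., 2021], and Ganian et al. list core stability as a direction for future research.

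Core existence is known to be $\Sigma_2^p$-complete for additively separable hedonic games [Woeginger, 2013]. This remains true for symmetric sparse valuations [Peters, 2017] and for asymmetric valuations in $\{-n,0,1\}$ [Ohta et al., 2017]. These reductions choose the value of each pair of agents separately. A social distance game does not allow this: its values come from a metric, and the metric changes with the coalition. The closest earlier result is the $\Sigma_2^p$-completeness of core existence in simple symmetric fractional hedonic games [Aziz et al., 2019], which are the normalized games with scores $(1,0,0,\dots)$. We are not aware of a comparable result for any essentially different scoring function.

**Contribution.** We classify all non-increasing scoring functions $s$, assuming only that $s$ is computable in polynomial time. Call $s$ *flat* if it takes at most one finite value. Theorems 7 and 9 give the following classification.

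| Scoring function | Non-normalized game | Normalized game |
|---|---|---|
| $s(1)\le 0$, or $s$ flat | core always non-empty | core always non-empty |
| otherwise, with no negative score | core always non-empty | $\Sigma_2^p$-complete |
| all remaining functions | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |

For example, take a vector $(s_1,\dots,s_\delta)$ of Ganian et al. with $s_1>0$, where larger distances are unacceptable. It guarantees a core stable outcome if and only if $s_1=s_\delta$. Existence is thus $\Sigma_2^p$-complete for $(1,0,-1)$, for $(100,99)$, and for $(1,0,\dots,0)$ with any positive number of zeros. The hard non-normalized cases are also hard for the strict core. The normalized column includes the game of Brânzei and Larson, and it contains the theorem of Aziz et al. as a special case.

The main obstacle is a long run of zero scores. Agents then benefit only from nearby partners, while they object only to very distant ones. Moreover, an outcome can fully satisfy a few scattered agents, who will then refuse to join any deviation. A blocking coalition has to keep its distances short without them.

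Our main tool is an *inflation lemma* (Lemma 4). It replaces the agents of a weighted game by cliques, joined by point–line incidence graphs, and it shows that the over-satisfied agents are too few to destroy the necessary paths. The lemma can be applied to its own output, and each application lengthens the run of zeros by one. Vectors with only positive entries need a separate construction, as does the normalized model.

## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$. Graphs are finite, simple and undirected.

**Social Distance Games.** A *scoring function* is a non-increasing map $s\colon\{1,2,\dots\}\to\mathbb Q\cup\{-\infty\}$ such that $s(d)$ is computable in time polynomial in $d$. A *closed* vector $(s_1,\dots,s_\delta)$ is extended by $s(d)=-\infty$ for $d>\delta$, and an *open* vector by $s(d)=s_\delta$.

The agents are the vertices of a network $G$. A *coalition* is a non-empty set of agents. An *outcome* $\Pi$ is a partition into coalitions, and $\Pi_a$ is the coalition containing $a$. With $\operatorname{dist}_C$ denoting distance in $G[C]$, the non-normalized and normalized utilities of $a\in C$ are
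$$u(a,C)=\sum_{b\in C\setminus\{a\}}s(\operatorname{dist}_C(a,b)),\qquad \hat u(a,C)=\frac{u(a,C)}{|C|}.$$
In the non-normalized model we follow Ganian et al. and score disconnected pairs by $s(\infty)=-\infty$. In the normalized model we allow either $s(\infty)=0$ or $s(\infty)=-\infty$. Conditions on $s$ always refer to finite distances. Multiplying $s$ by a positive constant does not change the preferences.

**Core Stability.** A coalition $S$ *blocks* $\Pi$ if every $a\in S$ has strictly higher utility in $S$ than in $\Pi_a$. It *weakly blocks* $\Pi$ if no member has lower utility and some member has higher utility. An outcome is *core stable* if no coalition blocks it, and *strictly core stable* if no coalition weakly blocks it. For fixed $s$ we consider the following problem.

> **$s$-SDG-Core**
> *Input:* A network $G$.
> *Question:* Is there a core stable outcome for the utilities $u$?

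The problem $s$-SDG-Strict-Core asks for a strictly core stable outcome, and $s$-Normalized-Core asks for a core stable outcome for $\hat u$. All three belong to $\Sigma_2^p$, since they ask whether there is an outcome for which every coalition passes a polynomial-time test.

**The Source Problem.** We reduce from a variant of Minmax Clique [Ko and Lin, 1995], a problem also used by Ohta et al. [2017] and Aziz et al. [2019]. An instance consists of an integer $\kappa\ge4$, a $\kappa$-partite graph $H$, and disjoint pairs $\{\ell_i,\bar\ell_i\}$, $i\in[m]$, of non-adjacent vertices. A *selection* contains exactly one vertex from each pair. The instance is *positive* if some selection meets every $\kappa$-clique of $H$, and *negative* otherwise.

**Lemma 1.** *Deciding whether an instance is positive is $\Sigma_2^p$-hard.*

*Proof.* Deciding $\exists X\,\forall Y\,\neg\varphi(X,Y)$ for a 3-CNF formula $\varphi$ is $\Sigma_2^p$-hard [Stockmeyer, 1976]. Create one part $\{\ell_i,\bar\ell_i\}$ for the two literals of each variable in $X$. Create one part for each clause, consisting of its literal occurrences. Join vertices of different parts unless their literals are complementary. Let $\kappa$ be the number of parts, repeating clauses if necessary to get $\kappa\ge 4$.

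Identify an assignment of $X$ with the selection of its false literals. Some $\kappa$-clique avoids this selection exactly when the assignment extends to a satisfying assignment of $\varphi$. ∎

**Products and Estimates.** In a *Hamming graph* on $[q]^j$, two tuples are adjacent if they differ in exactly one coordinate. For $j=0$ it is a single vertex. Distances in a Cartesian product of graphs are the sums of the distances in the factors.

Our constructions start from an object of size $M$ and use a large auxiliary integer $Q$. We write $\tilde O(f)$ for a quantity whose absolute value is at most $f$ times a polynomial in $M$ depending only on $s$. We need only finitely many inequalities of the form $\tilde O(Q^\alpha)<cQ^\beta$, where $\alpha<\beta$ and $c>0$ are constants. All of them hold once $Q$ is a sufficiently large polynomial in $M$.

## 3 Structural Properties of Outcomes

We begin with the cases where stability is guaranteed. The argument for flat functions is the greedy one used by Dimitrov et al. [2006] for enemy aversion.

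**Proposition 2.** *If $s(1)\le0$ or $s$ is flat, every network has a core stable outcome in both models. If $s$ has no negative value, every network has one in the non-normalized model.*

*Proof.* If $s(1)\le 0$, no utility is positive, so the partition into singletons is stable. If $s\ge0$, the partition into connected components gives every agent her maximum non-normalized utility.

Let $s$ be flat with value $c>0$. Call a connected coalition *admissible* if all its pairs have score $c$. Utilities in admissible coalitions are non-negative, depend only on the size, and increase with it. Repeatedly remove a largest admissible coalition from the remaining agents.

Suppose the resulting outcome is blocked. Passing to a component, it is blocked by a connected coalition, which must be admissible. But the member of this coalition that was removed first received an admissible coalition at least as large, a contradiction. ∎

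For the non-normalized model we use an intermediate weighted game. A *$k$-template* is a graph $F$ with positive integer edge weights $w$, written in unary. Set $w(xy)=0$ for non-edges, and let $w(x,K)=\sum_{y\in K\setminus\{x\}}w(xy)$. A non-empty set $K$ is *close* if its vertices have pairwise distance at most $k$ in $F$. It is a *club* if $F[K]$ has diameter at most $k$. For $k=1$, both words mean a clique.

- The template is *stable* if it has a partition $P$ into clubs such that every close set $K\notin P$ contains some $x$ with $w(x,K)<w(x,P_x)$.
- It is *unstable* if, for every partition $P$ into close sets, some club $K$ satisfies $w(x,K)>w(x,P_x)$ for all $x\in K$. We then say that $K$ blocks $P$.

Stability only has to be checked for sets not contained in a block. Indeed, blocks are connected, so in a proper subset of a block some vertex loses a neighbor.

The next lemma uses the odd preference cycle from the roommates problem [Gale and Shapley, 1962], together with private helper agents as in Peters [2017] and Aziz et al. [2019].

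**Lemma 3.** *From a source instance one can compute in polynomial time a $1$-template with clique number $\omega=\kappa+1$ such that:*

1. *if $K,K'$ are cliques containing $x$ and $|K|<|K'|$, then $w(x,K)<w(x,K')$;*
2. *a positive instance gives a stable template;*
3. *a negative instance gives an unstable template, and the blocking clique can always be chosen of size $\omega$.*

*Proof.* Add to $H$ a vertex $z$ adjacent to all of $H$. Add vertices $g_0,g_1,g_2$, and for each $i\in[m]$ add vertices $c^i_1,c^i_2,c^i_4,c^i_5$. Write $c^i_0=\ell_i$ and $c^i_3=\bar\ell_i$. We define *teams*, with a *bonus* for each member in the order listed.

| Team | Bonuses |
|---|---|
| $\{c^i_j,c^i_{j+1}\}$ for $j\in\mathbb Z_6$ | $+1,\ -1$ |
| $\{g_j,g_{j+1}\}$ for $j\in\mathbb Z_3$ | $+1,\ -1$ |
| $\{g_0,z\}$ | $+2,\ -1$ |
| $\{v\}$ for each $v\in V(H)$ outside the pairs | $-1$ |

Extend each team $e$ to a clique $K_e$ of size $\omega$ by adding new *dummy* vertices, and distinguish one dummy $d_e$. The edge from $x\in e$ to $d_e$ has weight $10$ plus the bonus of $x$ in $e$. All other edges have weight $10$.

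For every clique $K\ni x$, the number $w(x,K)-10(|K|-1)$ lies between $-1$ and $2$. This gives (1).

A clique containing a dummy lies in one $K_e$. A dummy-free clique containing a vertex outside $V(H)\cup\{z\}$ has at most four vertices. Hence the maximum cliques have size $\omega$. They are the sets $K_e$ and the *challenges*, which consist of $z$ and a $\kappa$-clique of $H$. A challenge gives all its members bonus $0$.

For (2), take a selection that meets all $\kappa$-cliques. In each six-cycle, choose the three disjoint teams that give the selected vertex bonus $+1$. Also choose $\{g_0,z\}$, $\{g_1,g_2\}$ and all one-element teams. Let $P$ consist of $K_e$ for each chosen team, and of the set of dummies of each other team.

Every non-dummy is in a block of size $\omega$ and is worse off in any smaller clique. Cliques of dummies lie inside blocks. Every unchosen team has a member whose bonus in $P$ is larger. Every challenge contains a selected vertex, whose bonus in $P$ is $+1$. Thus $P$ witnesses stability.

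For (3), suppose that a partition $P$ into cliques is blocked by no $\omega$-clique. Say that $e$ is *formed* if $K_e\in P$. The dummies of an unformed team $e$ all prefer $K_e$ to their blocks.

The team $\{g_0,z\}$ is formed. Otherwise some $g_{j+1}$ is in a block of size less than $\omega$, and $K_{\{g_j,g_{j+1}\}}$ blocks $P$. In particular, no challenge is a block. The teams $\{c^i_0,c^i_1\}$ and $\{c^i_3,c^i_4\}$ are not both formed, since $K_{\{c^i_1,c^i_2\}}$ would then block.

So there is a selection such that $z$ and every unselected vertex of $H$ either has bonus $-1$ or lies in a block of size less than $\omega$. As the instance is negative, some challenge avoids this selection. It blocks $P$, a contradiction. ∎

We now turn templates into unweighted networks. It is useful to compare $u$ with the *optimistic utility*, which measures distances in the whole network:
$$\bar u(a,C)=\sum_{b\in C\setminus\{a\}}s(\operatorname{dist}_G(a,b))\ \ge\ u(a,C).$$

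**Lemma 4 (Inflation).** *Let $s$ have both a positive value and a negative value, the latter possibly $-\infty$. Let $p$ be the last index with $s(p)>0$ and $r$ the last index with $s(r)\ge0$. Assume $s(p+1)\neq-\infty$, and put $k=\max\{1,r-p\}$. From a $k$-template one can compute in polynomial time a network $G$ with the following properties.*

*(a) If the template is stable, there is an outcome $\Pi$ with positive utilities such that:*

- *every coalition $S$ not contained in a coalition of $\Pi$ has a member $a$ with $\bar u(a,S)<u(a,\Pi_a)$;*
- *every coalition $S$ properly contained in a coalition of $\Pi$ has a member $a$ with $u(a,S)<u(a,\Pi_a)$.*

*(b) If the template is unstable, then for every outcome $\Pi$ there is a coalition $S$ with $u(a,S)>\bar u(a,\Pi_a)$ for all $a\in S$.*

*Proof.* Scale $s$ so that $s(p)=1$, and put $\sigma=-s(p+1)\ge0$. We distinguish the *sparse case* $\sigma=0$, where $k=r-p$, from the *dense case* $\sigma>0$, where $k=1$. In both cases, $s(d)=-\sigma$ for $p<d\le p+k$.

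**Construction.** Let $M$ be $|V(F)|$ plus the sum of all weights, and let $Q$ be a prime that is a sufficiently large polynomial in $M$. Define the following parameters, where $x\ne y$.

| | Sparse case | Dense case |
|---|---|---|
| $L$ | $Q^{k+2}$ | $Q^2$ |
| $D$ | $Q$ | $(1+\sigma)Q\lceil Q^{0.8}\rceil$ |
| $w'(xy)$ | $w(xy)$ | $w(xy)$ on edges, $-M$ on non-edges |
| $h_{xy}$ | $w'(xy)$ | $\lfloor \sigma Q/(1+\sigma)\rfloor+\lceil Q^{0.8}\rceil w'(xy)$ |

Put $\theta=DQ^{-0.1}$. Then $\tilde O(\theta)$ is negligible compared with $D$, and $\tilde O(D)$ is negligible compared with $L$. Also $0\le h_{xy}<Q$, and $h_{xy}=\Omega(Q)$ in the dense case.

For each $x\in V(F)$, the graph $G_1$ has a clique $V_x=\{x\}\times\mathbb F_Q^2\times[L/Q^2]$ of size $L$, called a *class*. For $x\neq y$, join $(x,\xi,\eta,i)$ and $(y,\xi',\eta',i')$ if
$$i=i'\quad\text{and}\quad \xi\xi'+\eta+\eta'\in\{0,\dots,h_{xy}-1\}.$$
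Each vertex of $V_x$ has $Qh_{xy}$ neighbors in $V_y$. Write $V_K=\bigcup_{x\in K}V_x$.

Let $q=|V(G_1)|$. The network $G$ is the Cartesian product of $G_1$ with the Hamming graph on $Z=[q]^{p-1}$. The class of an agent $(v,\zeta)$ is the class of $v$.

For the rest of the proof, we divide all utilities by $|Z|$. For a coalition $C$, let $\mu_C(v)$ be the fraction of $\{v\}\times Z$ that lies in $C$, and let $m_x(C)=\sum_{v\in V_x}\mu_C(v)$.

**A matrix estimate.** For $v,v'\in V(G_1)$, put $T(v,v')=1$ if they are equal or adjacent, and $T(v,v')=-\sigma$ otherwise. For $v\in V_x$ and $y\neq x$,
$$\sum_{v'\in V_y}T(v,v')=(1+\sigma)Qh_{xy}-\sigma L=Dw'(xy)+\tilde O(\theta).\tag{1}$$

Fix an agent $(v,\zeta)$. All but at most $p|Z|$ agents $(v',\zeta')$ are *generic* for her, meaning that $v'\ne v$ and that $\zeta'$ differs from $\zeta$ in every coordinate. A generic agent has optimistic score $s(\operatorname{dist}_{G_1}(v,v')+p-1)\le T(v,v')$. Hence
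$$\bar u((v,\zeta),C)\le (T\mu_C)(v)+O(1).\tag{2}$$

We use the standard spectral bound for point–line incidences (see, e.g., Vinh [2011]). Let $A_c$ be the symmetric 0–1 matrix on $\mathbb F_Q^2$ of the relation $\xi\xi'+\eta+\eta'=c$. Counting common neighbors gives $A_c^2=QI+J-I_Q\otimes J_Q$, where $J$ denotes an all-ones matrix. Since $A_c$ has row sums $Q$, the spectral norm of $A_c-J/Q$ is at most $\sqrt Q$.

For each $x\ne y$ and each common index $i$, replace the corresponding $Q^2\times Q^2$ block of $T$ by its average. Call the result $\bar T$, and let $E=T-\bar T$. Summing the spectral bound over the values $c$ and the pairs of classes gives
$$\|E\|=\tilde O(Q^{1/2})\ \text{ (sparse case)},\qquad \|E\|=\tilde O(Q^{3/2})\ \text{ (dense case)}.\tag{3}$$
By (1), the entries of $\bar T$ between different classes are $\tilde O(Q^{-0.2})$, and in each row their absolute values sum to $\tilde O(D)$.

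**Claim 1.** *Let $K$ be a club and let $B\subseteq V(G_1)$ have size $\tilde O(\theta)$. In $S=(V_K\setminus B)\times Z$, every agent $a$ of class $x$ has $u(a,S)\ge L+Dw(x,K)-\tilde O(\theta)$.*

*Proof.* If $xy\in E(F)$, each vertex of $V_x$ has $Qh_{xy}>|B|$ neighbors in $V_y$. We can therefore follow any path of $F[K]$ while avoiding $B$, and finish with one step inside a class. So $G_1[V_K\setminus B]$ has diameter at most $k+1$.

Consequently, two agents $(v,\zeta),(v',\zeta')$ have distance at most $p+k$ in $S$, and at most $p$ if $v,v'$ are equal or adjacent. Their score is at least $T(v,v')$. Now sum using (1), noting that $w'=w$ on a club. ∎

**Claim 2.** *For every outcome $\Pi$ there is $B_\Pi\subseteq V(G_1)$ of size at most $\theta$ such that $\bar u((v,\zeta),C)\le m_x(C)+\tilde O(D)$ whenever $(v,\zeta)\in C\in\Pi$ and $v\in V_x\setminus B_\Pi$.*

*Proof.* In the sparse case, $v$ has only $\tilde O(D)$ neighbors outside its class, so (2) gives the claim with $B_\Pi=\emptyset$.

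In the dense case, let $B_\Pi$ consist of all $v$ with $(E\mu_C)(v)>D$ for some $C\in\Pi$. Since $\sum_C\|\mu_C\|_2^2\le q$, we have $|B_\Pi|\le\|E\|^2q/D^2=\tilde O(Q^{1.4})\le\theta$. For the other vertices, use (2) and the row bound for $\bar T$. ∎

For $x\in K\subseteq V(F)$, define $\operatorname{val}(x,K)=w(x,K)$ if all of $K$ is within distance $k$ of $x$ in $F$, and $\operatorname{val}(x,K)=-1$ otherwise.

**Claim 3.** *Suppose $\|\mu_C-\mathbf 1_{V_K}\|_1=\tilde O(D)$. Then members of $C$ whose class is outside $K$ have optimistic utility at most $\tilde O(D)$. Moreover, there is $B_C\subseteq V(G_1)$ of size at most $\theta$ such that*
$$\bar u((v,\zeta),C)\le L+D\operatorname{val}(x,K)+\tilde O(\theta)$$
*for all $(v,\zeta)\in C$ with $x\in K$ and $v\in V_x\setminus B_C$.*

*Proof.* Put $\nu=\mu_C-\mathbf 1_{V_K}$. The entries of $T\nu$ are $\tilde O(D)$, so the first statement follows from (1) and (2).

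Let $B_C=\{v:(E\nu)(v)>\theta\}$. We have $\|\nu\|_2^2\le\|\nu\|_1=\tilde O(D)$ and $|B_C|\le\|E\|^2\|\nu\|_2^2/\theta^2$. By (3), this is $\tilde O(Q^{0.2})$ in the sparse case and $\tilde O(Q^{1.4})$ in the dense case. In both cases it is at most $\theta$.

Let $v\in V_x\setminus B_C$ with $x\in K$. Since $\nu\le0$ on $V_x$, we have $(\bar T\nu)(v)\le\tilde O(Q^{-0.2}D)\le\theta$. Thus
$$(T\mu_C)(v)\le L+Dw'(x,K)+\tilde O(\theta).$$
If $\operatorname{val}(x,K)\ge0$, then $\operatorname{val}(x,K)=w'(x,K)$, and (2) finishes the proof. Otherwise some $y\in K$ has distance more than $k$ from $x$. In the dense case this gives $w'(x,K)\le-1$, and (2) applies again.

In the sparse case, a path of length at most $k+1$ from $v$ to $V_y$ can use only edges between classes. Such paths reach only $\tilde O(Q^{k+1})$ vertices. So $C$ contains at least $|Z|L/2$ generic agents of class $y$ at distance at least $(k+2)+(p-1)=r+1$ from $(v,\zeta)$. Estimate (2) counted each of them as $0$, whereas its score is at most $s(r+1)<0$. This lowers the bound by $\Omega(L)$, which is more than required. ∎

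**Proof of (b).** Fix $\Pi$. Suppose first that, for some $x$, all agents $a\in(V_x\setminus B_\Pi)\times Z$ have $\bar u(a,\Pi_a)<L-D$. Then they form the required coalition, by Claim 1 with $K=\{x\}$.

Otherwise, Claim 2 gives for each $x$ a coalition $C_x\in\Pi$ with $m_x(C_x)\ge L-\tilde O(D)$. Let $P$ be the partition of $V(F)$ that puts $x$ and $y$ together when $C_x=C_y$. Claim 3 applies to each $C_x$ with $K=P_x$. Put $B=B_\Pi\cup\bigcup_xB_{C_x}$. Every $a\in(V_x\setminus B)\times Z$ satisfies
$$\bar u(a,\Pi_a)\le L+D\operatorname{val}(x,P_x)+\tilde O(\theta).$$
For $a\in C_x$ this is Claim 3. For $a\notin C_x$, Claim 2 gives the stronger bound $\tilde O(D)$.

There is a club $K$ with $w(x,K)\ge\operatorname{val}(x,P_x)+1$ for all $x\in K$. If all blocks of $P$ are close, it exists by instability. Otherwise, take a singleton $\{x\}$ with $\operatorname{val}(x,P_x)=-1$. By Claim 1, $S=(V_K\setminus B)\times Z$ is as required.

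**Proof of (a).** Let $P$ witness stability, and let $\Pi=\{V_K\times Z:K\in P\}$. By Claim 1, an agent of class $x$ has utility at least $L+Dw(x,P_x)-\tilde O(\theta)$, which exceeds $L-D$.

Let $S$ be a coalition with $\bar u(a,S)\ge u(a,\Pi_a)$ for all $a\in S$. Apply Claim 2 to any outcome containing $S$, and call the resulting set $B$. Let $K$ consist of those $x$ for which $S$ meets $(V_x\setminus B)\times Z$. Then $m_x(S)\ge L-\tilde O(D)$ for $x\in K$, and $m_x(S)\le\theta$ for $x\notin K$. So Claim 3 applies to $S$ and $K$.

Its first statement gives $S\subseteq V_K\times Z$, and in particular $K\ne\emptyset$. For each $x\in K$, the coalition $S$ meets $(V_x\setminus B_S)\times Z$. The second statement and integrality therefore give $\operatorname{val}(x,K)\ge w(x,P_x)\ge0$. Hence $K$ is close, and stability forces $K\in P$. This proves the first assertion of (a).

For the second, suppose that $S\subsetneq C\in\Pi$ and $u(a,S)\ge u(a,C)$ for all $a\in S$. Since $\bar u\ge u$, the preceding argument applies and shows that $R=C\setminus S$ has size $\tilde O(D)|Z|$. Distances in $S$ are at least those in $C$, so
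$$\sum_{a\in S}\bigl(u(a,C)-u(a,S)\bigr)\ \ge\ \frac1{|Z|}\sum_{b\in R}\sum_{a\in S}s(\operatorname{dist}_C(a,b))\ \ge\ \sum_{b\in R}\Bigl(u(b,C)-\frac{s(1)|R|}{|Z|}\Bigr)>0.\tag{4}$$
This contradiction completes the proof of Lemma 4. ∎

The distinction between $u$ and $\bar u$ matches the distinction between clubs and close sets. This is what allows us to iterate the lemma.

**Lemma 5.** *For every fixed $k\ge1$, there is a polynomial-time map that takes positive source instances to stable $k$-templates and negative ones to unstable $k$-templates.*

*Proof.* Lemma 3 is the case $k=1$. Given a $k$-template, apply Lemma 4 with the closed vector $(1,0,\dots,0)$ of length $k+1$. Regard the resulting network, with unit weights, as a $(k+1)$-template.

On a close set $S$ we have $\bar u(a,S)=w(a,S)$. A set $S$ is a club exactly when all values $u(a,S)$ are finite, and in that case $u(a,S)=w(a,S)$. Thus (a) says that stability is preserved, and (b) says that instability is preserved. The number of iterations is constant. ∎

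## 4 Deciding Core Stability

### 4.1 Non-Normalized Utilities

Lemma 4 does not cover functions that jump from a positive value directly to $-\infty$. For these, coalition size dominates the utilities. We therefore encode the weights in a lower-order term.

**Lemma 6.** *Let $s$ be a closed vector of length $p$ whose entries are positive and not all equal. There is a polynomial-time map that takes positive source instances to networks with a strictly core stable outcome, and negative ones to networks with no core stable outcome.*

*Proof.* Let $j\in[p-1]$ be the last index with $s(j)>s(p)$. Take the template $(F,w)$ of Lemma 3. Let $q$ be a sufficiently large polynomial in its size $M$, and put $Z=\mathbb Z_q^{p-1}$ and $N=|Z|$.

The agents are $V(F)\times Z$. Each *class* $\{x\}\times Z$ induces a Hamming graph, whose edges we call *inner*. For each $xy\in E(F)$, add *cross* edges from $(x,\zeta)$ to $(y,\zeta+(t,0,\dots,0))$ for all integers $t$ with $|t|\le w(xy)$. Walks of length at most $p$ that use at most $i$ inner edges reach only $\tilde O(q^i)$ agents from a given start.

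**Unions of classes.** Let $K$ be a clique of $F$, and let $a=(x,\zeta)$ with $x\in K$. The coalition $K\times Z$ has diameter at most $p$. If $b_i$ is the number of other members within distance $i$ of $a$, then
$$u(a,K\times Z)=s(p)(|K|N-1)+\sum_{i=1}^{j}\bigl(s(i)-s(i+1)\bigr)b_i.$$
Distances within a class are Hamming distances, so the contribution of class $x$ to $b_i$ does not depend on $a$ or $K$. Another class $y\in K$ contributes $\tilde O(q^{j-2})$ to each $b_i$ with $i<j$. Its contribution to $b_j$ is
$$q\beta+(2w(xy)+1)\binom{p-2}{j-1}(q-1)^{j-1}+\tilde O(q^{j-2}).$$
Here $\beta$ is the size of a Hamming ball of radius $j-2$ in $\mathbb Z_q^{p-2}$, with $\beta=0$ if $j=1$. The first two terms count the agents reached with exactly one cross edge, and the last term bounds the rest. Therefore
$$u(a,K\times Z)=c_0+c_1|K|+c_2w(x,K)+\tilde O(q^{j-2}),$$
where the coefficients do not depend on $a$ or $K$, and $c_1>0$ and $c_2=\Omega(q^{j-1})$. Together with Lemma 3(1), this gives, for cliques $K,K'\ni x$,
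$$w(x,K)<w(x,K')\ \Longrightarrow\ u(a,K\times Z)<u(a,K'\times Z).\tag{5}$$

**Arbitrary coalitions.** If $x\ne y$ are non-adjacent, a path between their classes uses at least two cross edges. So an agent of class $x$ is within distance $p$ of at most $\tau=\tilde O(q^{p-2})$ agents of class $y$.

Let $C$ be a coalition of diameter at most $p$, with $n_x$ members in class $x$. Put $K(C)=\{x:n_x>\tau\}$. Then $K(C)\cup\{y\}$ is a clique for every class $y$ that meets $C$. For $a\in C$ of class $x$, the bound on walks gives
$$u(a,C)\le s(p-1)n_x+s(p)(|C|-n_x)+\tilde O(q^{p-2}).\tag{6}$$
On the other hand, for each clique $K\ni x$,
$$u(a,K\times Z)\ge s(p-1)(N-1)+s(p)(|K|-1)N.\tag{7}$$
Since $s(p-1)\ge s(p)>0$, comparing (6) and (7) shows that
$$|K|>|K(C)|\ \Longrightarrow\ u(a,K\times Z)>u(a,C).\tag{8}$$
Finally, since the entries of $s$ are positive, $C\subseteq K\times Z$ implies $u(a,C)\le u(a,K\times Z)$, with strict inequality for a proper subset.

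**Positive instances.** Let $P$ witness stability, and let $\Pi=\{K\times Z:K\in P\}$. Suppose that no member of a coalition $S$ is worse off than in $\Pi$. Then $S$ has diameter at most $p$.

Suppose $S$ meets a class $y\notin K(S)$, and put $K=K(S)\cup\{y\}$. By (8), each class of $K$ contains an agent who strictly prefers $K\times Z$ to her coalition in $\Pi$. So $K\notin P$, and (5) gives $w(x,K)\ge w(x,P_x)$ for all $x\in K$. This contradicts stability.

Hence $S\subseteq K(S)\times Z$. Now (5) gives $w(x,K(S))\ge w(x,P_x)$ for all $x\in K(S)$, so $K(S)\in P$. Proper subsets are strictly worse, so $S\in\Pi$. Thus $\Pi$ is strictly core stable.

**Negative instances.** Let $\Pi$ be an outcome. We may assume that its coalitions have diameter at most $p$, since otherwise a singleton blocks. If $|K(C)|=\omega$, then $C\subseteq K(C)\times Z$, because $\omega$ is the clique number. Call such a $C\in\Pi$ *main* if it contains more than half of each class in $K(C)$.

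The cliques $K(C)$ of the main coalitions are disjoint. Complete them by singletons to a partition $P$, and let $K$ be an $\omega$-clique that blocks $P$. Consider $a\in K\times Z$ and $C=\Pi_a$.

- If $C$ is main, then $a$ prefers $K\times Z$ by (5).
- If $|K(C)|<\omega$, she prefers it by (8).
- Otherwise $C$ lies in $\omega$ classes and misses at least half of one of them. She then prefers $K\times Z$ by (6) and (7).

So $K\times Z$ blocks $\Pi$. ∎

**Theorem 7.** *Let $s$ be a scoring function. If $s(1)\le0$, or $s$ is flat, or $s$ has no negative value, then every network has a core stable outcome in the non-normalized model. Otherwise some network has none, and both $s$-SDG-Core and $s$-SDG-Strict-Core are $\Sigma_2^p$-complete.*

*Proof.* The first part is Proposition 2. In the remaining cases, $s$ has a last positive value $s(p)$. If $s(p+1)=-\infty$, apply Lemma 6. Otherwise apply Lemma 5, followed by Lemma 4, and use $u\le\bar u$.

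Either way, positive instances yield networks with a strictly core stable outcome, and negative instances yield networks with no core stable outcome. Lemma 1 gives hardness of both problems. ∎

In a *symmetric additively separable hedonic game*, each unordered pair of agents has a value, and an agent's utility is the sum of the values of her pairs within her coalition.

**Corollary 8.** *For all fixed rationals $\alpha,\beta>0$, core existence and strict core existence are $\Sigma_2^p$-complete for symmetric additively separable hedonic games in which every pair has value $\alpha$ or $-\beta$.*

*Proof.* Apply Lemmas 3 and 4 to the open vector $(\alpha,-\beta)$. The resulting network is connected. So $\bar u$ is the utility of the additively separable game with value $\alpha$ on edges and $-\beta$ on non-edges.

Part (b) gives an empty core for this game. In part (a), $u=\bar u$ on the coalitions of $\Pi$. Moreover, $s(\operatorname{dist}_C)=s(\operatorname{dist}_G)$ within each $C\in\Pi$, so the argument ending in (4) holds with $\bar u(a,S)$ in place of $u(a,S)$. Hence $\Pi$ is strictly core stable for $\bar u$. ∎

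### 4.2 Normalized Utilities

Normalization creates a different incentive. In a large coalition whose members are almost all near each other, a single distant partner outweighs a modest increase in size. We exploit this with large groups of auxiliary agents, called anchors. Anchors that serve only one agent play the role of the subsidies of Aziz et al. [2019].

**Theorem 9.** *Let $s$ be a scoring function. If $s(1)\le0$ or $s$ is flat, then every network has a core stable outcome in the normalized model. Otherwise some network has none, and $s$-Normalized-Core is $\Sigma_2^p$-complete.*

*Proof.* The first part is Proposition 2. For the second, scale $s$ so that $s(1)=1$, and let $t$ be the last index with $s(t)=1$. As $s$ is not flat, $\gamma=1-s(t+1)$ is positive and finite. Put $\gamma_0=\min\{\gamma,1\}$.

Each agent minimizes her *cost*
$$1-\hat u(a,C)=\frac{1+\sum_{b\in C\setminus\{a\}}\bigl(1-s(\operatorname{dist}_C(a,b))\bigr)}{|C|}.$$
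Call $b$ *near* $a$ in $C$ if $\operatorname{dist}_C(a,b)\le t$, and *far* otherwise. Near partners add nothing to the numerator, and far partners add at least $\gamma_0$ each.

**Workers and anchors.** Take a source instance. The *workers* are the vertices of $H$ together with new disjoint sets $Y_i,W_i,R_i$, for $i\in\mathbb Z_3$, of sizes
$$|Y_i|=\kappa-1,\qquad |W_i|=2,\qquad |R_i|=2\kappa-1.$$
Put $U_i=Y_i\cup Y_{i+1}\cup W_i$, so that $|U_i|=2\kappa$. Two distinct workers are *compatible* if one of the following holds, and *incompatible* otherwise:

- they are adjacent in $H$;
- both lie in $Y_0\cup Y_1\cup Y_2$;
- both lie in the same $R_i$;
- one lies in $Y_i$ and the other in $W_i$, for the same $i$.

An *anchor* $A$ is a set of additional agents. It has a *level* and a set $\operatorname{El}(A)$ of *eligible* workers.

| Anchor | Eligible workers | Level |
|---|---|---|
| a private anchor for each $v\in V(H)\cup R_0\cup R_1\cup R_2$ | $\{v\}$ | 0 |
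| $A_i$ for $i\in\mathbb Z_3$ | $U_i\cup R_i$ | 1 |
| $A_*$ | $V(H)\cup Y_0$ | 2 |
| a selection anchor for each $i\in[m]$ | $\{\ell_i,\bar\ell_i\}$ | 3 |

Each anchor contains a clique, its *bulk*, whose size we can choose freely. We construct the network so that the following hold.

- **(N1)** For every $W\subseteq\operatorname{El}(A)$, all pairs in $A\cup W$ are near, except that incompatible workers have distance exactly $t+1$.
- **(N2)** Every agent within network distance $t$ of a bulk agent of $A$ belongs to $A\cup\operatorname{El}(A)$.

For $t=1$, an anchor consists of its bulk, which is completely joined to the eligible workers. Compatible workers are adjacent. Both properties are immediate.

For $t=2$, workers are pairwise non-adjacent. An anchor is a clique consisting of its bulk and one *port* for each set $\{v,v'\}$ of equal or compatible eligible workers. This port is joined to $v$ and $v'$. Compatible workers then have distance $2$ and incompatible workers have distance $3$. The ball of radius $2$ around a bulk agent is $A\cup\operatorname{El}(A)$.

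For $t\ge3$, workers are again pairwise non-adjacent. Let $X$ be a copy of the compatibility graph on $\operatorname{El}(A)$, extended first by an isolated vertex $o$ and then by a vertex adjacent to all others. Take the Cartesian product of $X$ with the Hamming graph on $V(X)^{t-3}$, and write $\langle v\rangle=(v,v,\dots,v)$. Obtain $A$ by replacing $\langle o\rangle$ with a clique of twins, which is the bulk. Join each eligible worker $v$ to $\langle v\rangle$.

This anchor has diameter at most $t-1$. The distance between $\langle v\rangle$ and $\langle v'\rangle$ is $t-2$ for compatible workers and $t-1$ for incompatible workers. The bulk has distance $t-1$ from $\langle v\rangle$ for each eligible $v$. This gives (N1) and (N2).

Let $n_0$ be the number of workers, and let $n_1\ge n_0$ be the number of all non-bulk agents. Put $L=\lceil10n_1^2(1+\gamma)/\gamma_0\rceil$. Choose the bulk sizes so that an anchor of level $\lambda$ has $L+\lambda n_0$ agents. Every bulk then has at least $L-n_1$ agents, and the network has polynomial size.

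**Preferences.** Say that $A$ *hosts* $W\subseteq\operatorname{El}(A)$ if $A\cup W$ is a coalition of the outcome. A hosted worker is *comfortable* if she is compatible with all other workers in her coalition. By (N1) and the choice of $L$:

- Agents of an anchor prefer to host more workers.
- A comfortable worker has cost at most $1/L$. Among comfortable positions, she prefers a higher level, and within a level she prefers more workers.
- An uncomfortable hosted worker has cost strictly between $1/L$ and $1/n_0$.
- In a coalition consisting only of workers, every cost is at least $1/n_0$.

Call an anchor agent *content* if her cost is at most $1/(L-n_1)$.

**Claim 4.** *If $a\in A$ is content in $C$, then she has no far partner, and $C$ contains at least $L-2n_1$ bulk agents of $A$. If $a$ is herself a bulk agent, then $C\subseteq A\cup\operatorname{El}(A)$.*

*Proof.* By (N2), no bulk agent of another anchor is near $a$. So at most $L+4n_1$ agents are near her, including herself. With $f\ge1$ far partners, her cost would be at least
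$$\frac{1+\gamma_0f}{L+4n_1+f}>\frac1{L-n_1}.$$
Thus she has no far partner, and $|C|\ge L-n_1$. At most $n_1$ members of $C$ lie outside the bulk of $A$. The last statement follows from (N2). ∎

**Claim 5.** *In a core stable outcome, every anchor hosts a possibly empty set of eligible workers.*

*Proof.* The bulk of $A$ does not block, so one of its agents is content. By Claim 4, her coalition $C$ is connected, lies in $A\cup\operatorname{El}(A)$, and misses at most $5n_1<L-2n_1$ agents of $A$. By the same claim, no agent of $A\setminus C$ is content.

If $A\not\subseteq C$, then $C\cup A$ blocks. Indeed, by (N1) the added agents become content and are near everyone. For the old members, the numerator of the cost is now finite and has not grown, while the denominator has grown. ∎

**Negative instances.** Suppose that there is a core stable outcome. Every worker who has a private anchor is comfortable, since otherwise she blocks together with that anchor.

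First, $A_*$ hosts no member of $Y_0$. Suppose it does. Then it hosts no vertex of $H$, and so it hosts at most $\kappa-1$ workers. Each selection anchor hosts at most one worker, so some selection contains all workers hosted at level 3. Let $K$ be a $\kappa$-clique avoiding this selection. Its members are at their private anchors, so $A_*\cup K$ blocks, a contradiction.

Next, each $A_i$ hosts at least $2\kappa-1$ workers, since otherwise $A_i\cup R_i$ blocks. The members of $R_i$ are comfortable. So either $A_i$ hosts exactly $R_i$, or it hosts a subset of $U_i$ that misses at most one worker. In the second case call $A_i$ *active*.

Two active anchors would each host at least $\kappa-2$ of the $\kappa-1$ members of a common set $Y_j$. This is impossible for $\kappa\ge4$. Hence there is an $i$ such that neither $A_i$ nor $A_{i+1}$ is active. Now $A_i\cup U_i$ blocks:

- The anchor goes from $2\kappa-1$ to $2\kappa$ workers.
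- The workers in $Y_{i+1}\cup W_i$ were not hosted before.
- Each worker in $Y_i$ becomes comfortable. Before, she was either not hosted, or hosted by $A_{i-1}$ together with an incompatible member of $W_{i-1}$.

So no core stable outcome exists.

**Positive instances.** Take a selection that meets all $\kappa$-cliques, and let the selection anchors host its vertices. Let $A_*$ host $Y_0$, and let $A_0,A_1,A_2$ host $R_0,U_1,R_2$, respectively. The remaining workers in $V(H)\cup R_1$ go to their private anchors, and the other private anchors host nobody. The workers in $W_0\cup W_2$ form singletons. All anchor agents are content.

Suppose that $S$ blocks. If $S$ consists only of workers, then $S\subseteq W_0\cup W_2$. This is an independent set, so nobody gains.

Thus $S$ meets an anchor $A$. Every anchor agent in $S$ is content there. By Claim 4, $S$ contains a bulk agent of $A$, and hence $S\subseteq A\cup\operatorname{El}(A)$. For this agent to gain, $S$ must contain more workers than $A$ currently hosts.

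A currently comfortable worker cannot gain in $S$ if her level is higher than that of $A$. Nor can she gain if $S$ contains a worker incompatible with her, since her cost would be at least $(1+\gamma_0)/(L+4n_1)>1/L$. These two observations exclude every choice of $A$.

- If $A$ is private, it currently hosts nobody, so its worker is comfortable at a higher level.
- If $A$ is a selection anchor, $S$ contains two incompatible workers who are currently comfortable.
- If $A=A_*$, then $S$ contains at least $\kappa$ pairwise compatible workers. They form a $\kappa$-clique of $H$, so one of them is selected and is comfortable at level 3.
- If $A=A_i$, the workers of $S$ lie entirely in $R_i$ or entirely in $U_i$. Their number forces them to be all of $U_i$, with $i\in\{0,2\}$. Then $S$ contains $Y_0$, whose members are comfortable at level 2.

The outcome is therefore core stable, and Lemma 1 completes the proof. ∎

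Taking $s(d)=1/d$ and $s(\infty)=0$ gives the result for the original model.

**Corollary 10.** *Deciding whether a social distance game of Brânzei and Larson has a core stable outcome is $\Sigma_2^p$-complete.*

## 5 Conclusions and Future Research Directions

Among non-increasing scoring functions, the elementary arguments of Proposition 2 account for every case in which the core is guaranteed to be non-empty. In all other cases, existence is complete for the second level of the polynomial hierarchy. Unless that hierarchy collapses, the existence of a core stable outcome then has no polynomial-size certificates that can be checked in polynomial time.

Positive results for these functions must therefore restrict the network or weaken the stability notion. Our networks contain large cliques, whereas on forests the core is always non-empty [Demange, 2004; Igarashi and Elkind, 2016]. It would be interesting to determine the complexity on networks of bounded treewidth, where non-normalized welfare maximization for closed vectors is tractable. We have also not treated non-monotone scores, or the strict core for flat functions and for normalized utilities.

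## References

- H. Aziz, F. Brandl, F. Brandt, P. Harrenstein, M. Olsen, and D. Peters. Fractional hedonic games. *ACM Transactions on Economics and Computation*, 7(2), 2019.
- A. Balliu, M. Flammini, G. Melideo, and D. Olivetti. On non-cooperativeness in social distance games. *Journal of Artificial Intelligence Research*, 66:625–653, 2019.
- S. Brânzei and K. Larson. Social distance games. In *IJCAI*, 2011.
- G. Demange. On group stability in hierarchies and networks. *Journal of Political Economy*, 112(4), 2004.
- D. Dimitrov, P. Borm, R. Hendrickx, and S. C. Sung. Simple priorities and core stability in hedonic games. *Social Choice and Welfare*, 26(2):421–433, 2006.
- M. Flammini, B. Kodric, M. Olsen, and G. Varricchio. Distance hedonic games. In *SOFSEM*, 2021.
- D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1), 1962.
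- R. Ganian, T. Hamm, D. Knop, S. Roy, Š. Schierreich, and O. Suchý. Maximizing social welfare in score-based social distance games. In *TARK*, EPTCS 379:272–286, 2023. Full version: arXiv:2312.07632.
- A. Igarashi and E. Elkind. Hedonic games with graph-restricted communication. In *AAMAS*, 2016.
- K.-I. Ko and C.-L. Lin. On the complexity of min-max optimization problems and their approximation. In *Minimax and Applications*, 1995.
- K. Ohta, N. Barrot, A. Ismaili, Y. Sakurai, and M. Yokoo. Core stability in hedonic games among friends and enemies: Impact of neutrals. In *IJCAI*, 2017.
- D. Peters. Precise complexity of the core in dichotomous and additive hedonic games. In *ADT*, 2017. arXiv:1509.02333.
- L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1), 1976.
- L. A. Vinh. The Szemerédi–Trotter type theorem and the sum-product estimate in finite fields. *European Journal of Combinatorics*, 32(8), 2011.
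- G. J. Woeginger. A hardness result for core stability in additive hedonic games. *Mathematical Social Sciences*, 65(2), 2013.
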